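# Additive Newton complexity for linearly constrained convex optimization by averaging primal-dual Levenberg-Marquardt points

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $f$ be a convex function on $\mathbb{R}^n$ with $M$-Lipschitz Hessian, to be minimized over a bounded polyhedron in standard form. Suppose that the analytic center is given, together with a bound $R$ on its distance to a solution and a bound $\Delta$ on its optimality gap. We describe an interior point method that reaches accuracy $\varepsilon\le\Delta$ after solving
$$O\left(\sqrt n\,\log(2\Delta/\varepsilon)+(MR^3/\varepsilon)^{2/7}\right)$$
linear systems of Levenberg-Marquardt (L-M) type. This is the sum of the classical bound for linear programming and the optimal bound for unconstrained second-order methods. Nesting the known methods gives their product. The derivatives of $f$ are evaluated $O(\log(2\Delta/\varepsilon)+(MR^3/\varepsilon)^{2/7})$ times, possibly at infeasible points. The method needs neither self-concordance of $f$ nor the value of $M$. The same proof gives additive bounds for first-order models, for Hölder continuous derivatives, and for cones with a logarithmically homogeneous self-concordant barrier.

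Keywords: interior points, Levenberg-Marquardt, primal-dual, central path, acceleration, complexity
Classification code: 90C25; 90C51; 90C60.

## 1 Introduction

This paper bounds the number of linear systems that suffice to solve

$$\begin{array}{ll} \text{minimize} & f(x) \\ \text{subject to} & Ax = b \\ & x \in \mathcal C. \end{array} \tag{1}$$

Here $f:\mathbb R^n\to\mathbb R$ is convex and $A\in\mathbb R^{m\times n}$ has full row rank. The set $\mathcal C$ is a closed convex pointed cone with nonempty interior, equipped with a $\nu$-logarithmically homogeneous self-concordant barrier $p$. The main case is
$$\mathcal C=\mathbb R^n_+,\qquad p(x)=-\sum_{i=1}^n\log x_i,\qquad \nu=n .$$

Write $\mathcal A:=\{x\mid Ax=b\}$, $\Omega:=\mathcal A\cap\mathcal C$ and $\Omega^0:=\mathcal A\cap\operatorname{int}\mathcal C$. As in [4], we suppose that $\Omega$ is bounded, that $\Omega^0$ is nonempty, and that the analytic center $\chi$, which minimizes $p$ on $\Omega^0$, is given. Fix a solution $x^*$ with value $f^*$. We are also given positive numbers
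$$R\ge\|x^*-\chi\|,\qquad \Delta\ge f(\chi)-f^* .$$
Any $\Delta\ge R\|\nabla f(\chi)\|$ will do. Arithmetic is exact.

At any $y\in\mathcal A$, feasible or not, we may evaluate $\nabla f(y)$ and a symmetric positive semidefinite matrix $B(y)$. We assume that, for some unknown $M\ge0$ and $q\in[0,2]$,

$$\|\nabla f(y')-\nabla f(y)-B(y)(y'-y)\|\le M\|y'-y\|^q\quad\text{for all } y,y'\in\mathcal A. \tag{2}$$

A Lipschitz Hessian gives (2) with $B=\nabla^2f$ and $q=2$. A Lipschitz gradient gives it with $B=0$ and $q=1$. The case $q=0$ allows nondifferentiable functions, with $\nabla f$ denoting a selection of subgradients.

**The trajectories.** Let $\mathcal C=\mathbb R^n_+$, scaled so that $\chi=e=(1,\dots,1)$. Behling, Gonzaga and Haeser [4] introduced the primal-dual L-M trajectory
$$x_{LM}(\mu)=\operatorname*{argmin}_{x\in\mathcal A}\ f(x)+\frac\mu2\|x-e\|^2,\qquad s_{LM}(\mu)=\mu\,(2e-x_{LM}(\mu)).$$
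They proved that it is close to the primal-dual central path for large $\mu$, and used it to start a path following method. Their theorem holds for every continuously differentiable convex $f$, but it does not bound the cost of the path following that comes afterwards.

Their computation also gives, for every $\mu>0$,

$$x_{LM}(\mu)^\top s_{LM}(\mu)=\mu\left(n-\|x_{LM}(\mu)-e\|^2\right). \tag{3}$$

We use this relation far from the center, where L-M points are infeasible. A short move towards an L-M pair preserves centrality, whichever objective produced the pair. A distant pair forces a very short move, but by (3) it has a very negative gap, which compensates for the delay. So the quadratic model of $f$ can be replaced in the middle of the path following process without recentering.

**The result.** For $0<\varepsilon\le\Delta$ define

$$L:=\left\lceil\log_2\frac{15\Delta}{\varepsilon}\right\rceil,\qquad K:=\left(\frac{MR^{q+1}}{\varepsilon}\right)^{2/(3q+1)}. \tag{4}$$

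Under the assumptions above, our method finds $x\in\Omega^0$ with $f(x)-f^*\le\varepsilon$ using
$$O(\sqrt\nu\,L+K)\ \text{ linear systems and }\ O(L+K)\ \text{ evaluations of }\nabla f\text{ and }B .$$

Section 2 compares these bounds with earlier ones. Section 3 defines the neighborhood and the trajectory that we use, and Section 4 relates them. The scheme and the main theorem are in Section 5, followed by two applications in Section 6.

## 2 Quadratic subproblems

For linear and convex quadratic objectives, path following needs $O(\sqrt\nu)$ linear systems per digit of accuracy [14, 20]. Its classical extensions require $f$ to be compatible with the barrier, through self-concordance [20] or a scaled Lipschitz condition [21]. Smoothness does not imply these conditions, and central paths of smooth convex problems can be very irregular [8].

For smooth objectives, the best rates come from accelerated methods. With a Lipschitz Hessian, the method of Monteiro and Svaiter [16] takes $K=(MR^3/\varepsilon)^{2/7}$ iterations up to a logarithmic factor, which was removed in [5, 12]. For $B=0$ and $q\le1$, Nesterov's universal method [19] takes $O(K)$ iterations.

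In large dimension, deterministic methods need $\Omega(K)$ evaluations. See [2] for $q=2$, and [17] for $B=0$ and $q\in\{0,1\}$. These lower bounds apply to (1), since $\Omega$ may be a box that contains the unconstrained minimizer.

Applied to (1), an accelerated method repeatedly solves subproblems such as
$$\text{minimize}\ \left\{\nabla f(y)^\top(x-y)+\tfrac12(x-y)^\top (B(y)+\lambda I)(x-y)\ \middle|\ x\in\Omega\right\}.$$
Solving each of them by path following gives $\sqrt\nu\,K$ linear systems in total, up to logarithmic factors. For example, when $\nu=n$ and $K\approx\sqrt n$, this is about $n$ systems, against about $\sqrt n$ for our method.

Several other lines of work combine barriers with ordinary smoothness.

- The closest in spirit is that of Monteiro, Sicre and Svaiter [15], who couple proximal extragradient steps with a self-concordant barrier for monotone variational inequalities.
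- Hinder and Ye [10] and Hamad and Hinder [9] analyze barrier methods under Lipschitz assumptions on the derivatives. They allow general nonlinear constraints, which we do not.
- Interior gradient and mirror methods [3, 6] use a nonlinear proximal subproblem at each iteration.

We know of no earlier bound in which the accelerated term $K$ and the barrier term $\sqrt\nu L$ are added.

Our scheme borrows several devices. The outer iteration follows [16], with shortened steps as in [5] and an error allowance as in [19]. Averaging inner points while the model is frozen is the idea of Lan's gradient sliding [13]. A dual point of the form used in [4] appears for general cones in [18]. The barrier Hessian acts as a friction on the accelerated motion, in the manner of [1].

## 3 Preliminaries

We denote by $P$ the orthogonal projection onto $\mathcal K(A):=\{d\mid Ad=0\}$. For a positive definite $H$, put $\|d\|_H:=(d^\top Hd)^{1/2}$ and $\|r\|_H^*:=(r^\top H^{-1}r)^{1/2}$. When $H=\nabla^2p(x)$ we write $\|\cdot\|_x$ and $\|\cdot\|_x^*$.

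### 3.1 The barrier

We use three standard facts [20, Ch. 2], valid for every $x\in\operatorname{int}\mathcal C$. For the orthant they can be checked directly.

(B1) $\|x\|_x^2=(\|\nabla p(x)\|_x^*)^2=-\nabla p(x)^\top x=\nu\ge1$.

(B2) $\|u\|_x\le-\nabla p(x)^\top u$ for all $u\in\mathcal C$.

(B3) If $\delta:=\|d\|_x<1$, then $x+d\in\operatorname{int}\mathcal C$ and
$$(1-\delta)^2\nabla^2p(x)\preceq\nabla^2p(x+d)\preceq(1-\delta)^{-2}\nabla^2p(x).$$
By integration,
$$\|\nabla p(x+d)-\nabla p(x)-\nabla^2p(x)d\|_x^*\le\frac{\delta^2}{1-\delta}.$$

### 3.2 Centered triples

For $x\in\Omega^0$, $s\in\mathbb R^n$ and $\mu>0$, define
$$r:=\frac s\mu+\nabla p(x),\qquad \sigma(x,s,\mu):=\|r\|_x^* .$$
For the orthant, $\sigma$ is the usual proximity measure $\|x\cdot s/\mu-e\|$, where $x\cdot s$ is the componentwise product.

We call $(x,s,\mu)$ *centered* if $\sigma(x,s,\mu)\le10^{-5}$. No Lagrange condition is imposed, so this notion does not depend on the objective. By (B2), a centered triple satisfies

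$$s^\top u\ge0\quad\text{for all }u\in\mathcal C. \tag{5}$$

Throughout, $h_0:=10^{-3}/\sqrt\nu$. All numerical constants are chosen for ease of verification.

### 3.3 The primal-dual L-M trajectory at a centered triple

Let $(x,s,\mu)$ be centered, and let $H$ be a symmetric matrix with

$$0.999\,\nabla^2p(x)\preceq H\preceq1.001\,\nabla^2p(x). \tag{6}$$

One may take $H=\nabla^2p(x)$ everywhere except in Section 6.1. From (B1), (6) and the definition of $h_0$,

$$\|x\|_H\le1.01\sqrt\nu,\qquad \|s/\mu\|_H^*\le1.01\sqrt\nu,\qquad \|r/h_0\|_H^*\le0.0101\sqrt\nu. \tag{7}$$

Let $\phi$ be a convex quadratic function, $v\in\mathcal A$ and $\lambda>0$. For $t\ge1$ define

$$z(t):=\operatorname*{argmin}_{z\in\mathcal A}\ \phi(z)-\frac12s^\top z+\frac\mu2\|z-x\|_H^2+t\mu\left(\frac\lambda2\|z-v\|^2+\frac{r^\top z}{h_0}\right),$$

$$w(t):=\frac s2-\mu\left(H(z(t)-x)+\frac{t\,r}{h_0}\right).$$

The optimality condition for $z(t)$ is

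$$P\big(\nabla\phi(z(t))+t\mu\lambda(z(t)-v)-w(t)\big)=0. \tag{8}$$

Computing $z(t)$ takes one linear system with the matrix

$$\begin{bmatrix}\nabla^2\phi+\mu(H+t\lambda I)&A^\top\\A&0\end{bmatrix}. \tag{9}$$

These are the systems that we count. For the orthant with $H=\nabla^2p(x)$, the upper left block is a diagonal shift of $\nabla^2\phi$.

To compare with [4], take $x=\chi=e$, $s=\mu e$, $H=I$ and, formally, $\lambda=0$. Then $z=x_{LM}(\mu)$ and $w=s_{LM}(\mu)-\mu e/2$ for the objective $\phi$. The shift by $\mu e/2$ is what will make $\mu$ decrease.

We measure the size of an L-M step by
$$N(t):=\left(\|z(t)-x\|_H^2+t\lambda\|z(t)-v\|^2\right)^{1/2}.$$

## 4 Primal-dual relations between L-M points and centered triples

The basic operation moves a centered triple towards a point of its L-M trajectory.

---

**Averaging step**

Data: a centered triple $(x,s,\mu)$, the objects $\phi,v,\lambda$ of Section 3.3, and $h\in(0,h_0]$.

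Choose $H$ satisfying (6) and set $t:=1$.

WHILE $N(t)>t\sqrt\nu$, set $t:=2t$.

Set $\tau:=h/t$ and
$$(x^+,s^+,\mu^+):=(1-\tau)(x,s,\mu)+\tau\,(z(t),w(t),\mu/2).$$

---

A step that ends with the value $t$ solves $1+\log_2t\le t$ systems. The first lemma is the counterpart of (3): a large $t$ comes with a large negative term.

**Lemma 1** *The averaging step terminates. Its final value $t$ and the points $z=z(t)$, $w=w(t)$ satisfy*

$$w^\top z-\frac34\,t\mu\lambda\|z-v\|^2\le\nu\mu\left(3-\frac{t^2}{40}\right). \tag{10}$$

**Proof:** The point $z(t)$ minimizes $F+tG$ on $\mathcal A$, where $F$ and $G$ are strongly convex quadratics independent of $t$. If $z_G$ minimizes $G$ on $\mathcal A$, then $F(z(t))\le F(z_G)$. Hence $z(t)$ is bounded, $N(t)^2$ grows at most linearly in $t$, and the loop ends.

We claim that the final $t$ satisfies

$$N(t)^2\ge\frac{(t^2-1)\,\nu}{16}. \tag{11}$$

This is trivial for $t=1$. For $t\ge2$, put
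$$u:=z(t/2)-z,\qquad U^2:=\|u\|_H^2+\frac{t\lambda}2\|u\|^2 .$$
Subtract the conditions (8) for $t/2$ and $t$, and multiply by $u\in\mathcal K(A)$. Since $\nabla\phi$ is monotone, (7) gives
$$U^2\le\frac t2\,u^\top\left(\lambda(z-v)+\frac r{h_0}\right)\le U\left(\frac{N(t)}{\sqrt2}+0.0051\,t\sqrt\nu\right).$$
The value $t/2$ did not end the loop. By the triangle inequality,
$$\frac{t\sqrt\nu}2<N(t/2)\le N(t)+U\le1.71\,N(t)+0.0051\,t\sqrt\nu .$$
Thus $N(t)>t\sqrt\nu/4$, which proves (11).

Now let $D:=\|z-x\|_H\le t\sqrt\nu$. By (7), $\|z\|_H\le1.01\sqrt\nu+D\le2.01\,t\sqrt\nu$, and so
$$\begin{aligned}
\frac{w^\top z}\mu&=\frac{s^\top z}{2\mu}-(z-x)^\top Hx-D^2-\frac{t\,r^\top z}{h_0}\\
&\le0.52\,\nu+1.52\sqrt\nu\,D-D^2+0.021\,t^2\nu\\
&\le2.84\,\nu-\tfrac34D^2+0.021\,t^2\nu .
\end{aligned}$$
The left side of (10) is therefore at most $\mu\,(2.84\,\nu-\frac34N(t)^2+0.021\,t^2\nu)$. We conclude by (11), because $2.84+\frac3{64}<3$ and $\frac3{64}-0.021>\frac1{40}$. $\square$

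**Lemma 2** *For any $\phi$, $v$ and $\lambda$, the triple $(x^+,s^+,\mu^+)$ is centered and $\|x^+-x\|_x\le1.001\,h\sqrt\nu$.*

**Proof:** Put $\theta:=h/h_0\le1$ and $d:=x^+-x=\tau(z(t)-x)$. By (6) and the stopping rule,
$$\delta:=\|d\|_x\le1.001\,\tau t\sqrt\nu=1.001\,h\sqrt\nu=1.001\cdot10^{-3}\,\theta .$$
Hence $x^+\in\Omega^0$. From the definitions,
$$\mu^+=(1-\tau/2)\mu,\qquad s^+=(1-\tau/2)s-\mu(Hd+\theta r).$$
With $\kappa:=(1-\tau/2)^{-1}\in[1,1.001]$, the new residual is
$$r^+=(1-\kappa\theta)\,r+\big(\nabla p(x^+)-\nabla p(x)-\nabla^2p(x)d\big)+\big(\nabla^2p(x)-\kappa H\big)d .$$
We bound the three terms in the norm $\|\cdot\|_x^*$. The first is at most $(1-0.999\,\theta)10^{-5}$. The second is at most $0.0011\,\delta$ by (B3), and the third is at most $0.0021\,\delta$ by (6). Therefore
$$\|r^+\|_x^*\le(1-0.999\,\theta+0.33\,\theta)\,10^{-5}\le(1-\delta)\,10^{-5}.$$
By (B3), $\|r^+\|_{x^+}^*\le\|r^+\|_x^*/(1-\delta)\le10^{-5}$. $\square$

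## 5 Interior point scheme

The scheme keeps a centered triple, a parameter $\alpha\le1/2$, and an auxiliary point $v$ in the ball
$$\mathcal B:=\{u\in\mathcal A\mid\|u-\chi\|\le R\}.$$
We write $\Pi$ for the Euclidean projection from $\mathcal A$ onto $\mathcal B$, which is a radial scaling. One pass through the loop below is called a *cycle*.

---

**Accelerated L-M path following**

Set $x:=v:=\chi$, $\ \mu:=\Delta/\nu$, $\ s:=-\mu\nabla p(\chi)$ and $\alpha:=1/2$.

WHILE $15\nu\mu>\varepsilon$:

1. *Model.* Set $y:=x+\alpha(v-x)$ and
$$\phi(z):=\nabla f(y)^\top(z-v)+\frac\alpha2(z-v)^\top B(y)(z-v),$$
$$\lambda:=\frac{\nu}{4\alpha R^2},\qquad T:=\left\lceil\frac\alpha{h_0}\right\rceil,\qquad h:=\frac\alpha T .$$

2. *Path following.* Starting from $(x,s,\mu)$, take $T$ consecutive averaging steps with the data $\phi,v,\lambda,h$. Let $\tau_1,\dots,\tau_T$ be their step lengths and $(x^+,s^+,\mu^+)$ the last triple. If these steps would need more than $T\log_2(6000/\alpha)$ systems, interrupt them at that limit and reject the cycle.

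3. *Test.* Set
$$a:=1-\prod_{j=1}^T(1-\tau_j),\qquad \tilde y:=x+\frac\alpha a(x^+-x),$$
$$\omega:=\nabla f(\tilde y)-\nabla f(y)-B(y)(\tilde y-y).$$
Reject the cycle unless
$$a\|\omega\|\le\frac{\nu\mu\sqrt\alpha}{1000\,R}. \tag{12}$$

4. *Update.* Set
$$g:=P\big(a\nabla f(\tilde y)-s^++(1-a)s\big),\qquad v^+:=\Pi\Big(v-\frac{R^2}{\nu\mu}\,g\Big),$$
and replace $(x,s,\mu,v)$ by $(x^+,s^+,\mu^+,v^+)$.

A rejected cycle ends at once, leaves $(x,s,\mu,v)$ unchanged and halves $\alpha$.

---

By Lemmas 1 and 2, the scheme is well defined and all its triples are centered. It uses neither $M$ nor $q$.

### 5.1 Auxiliary results

The analysis rests on the quantity

$$V:=\frac{f(x)-f^*+s^\top x^*}{\nu\mu}+\frac{\|v-x^*\|^2}{2R^2}. \tag{13}$$

By (5), $0\le f(x)-f^*\le\nu\mu V$. The next two lemmas use only that $\mathcal B$ is a ball of radius $R$ in $\mathcal A$ containing $v$ and $x^*$.

**Lemma 3** *Consider a cycle in which step 2 is carried out in full, ignoring the limit on the number of systems. Let $t_1,\dots,t_T$ be the final values of $t$ in its averaging steps, and put*
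$$W:=h\sum_{j=1}^Tt_j,\qquad \rho:=\mu^+/\mu .$$
*Then $\rho\ge3/4$, and:*

(i) *the test (12) holds whenever $4000\,MR^{q+1}\alpha^{(3q+1)/2}\le\nu\mu$;*

(ii) *if (12) holds, then the value of (13) after step 4 satisfies*

$$V^+\le\rho V+14(1-\rho)-\frac W{200}. \tag{14}$$

**Proof:** Let $(z_j,w_j)$ be the L-M pair used in the $j$-th averaging step, and let $\mu_j$ be the parameter at the start of that step. Define
$$a_j:=\tau_j\prod_{i>j}(1-\tau_i),\qquad \xi_j:=z_j-v,\qquad \Lambda_j:=t_j\mu_j\lambda,\qquad \bar z:=\frac1a\sum_ja_jz_j .$$
Then $\sum_ja_j=a$, and
$$x^+=(1-a)x+a\bar z,\qquad s^+=(1-a)s+\sum_ja_jw_j,\qquad \tilde y=(1-\alpha)x+\alpha\bar z .$$
In particular, $\tilde y-y=\alpha(\bar z-v)$ and $\nabla f(\tilde y)=\nabla\phi(\bar z)+\omega$.

Since $\tau_jt_j=h$ and $\sum_j\tau_j\le Th=\alpha\le\frac12$, we have $\rho\ge\frac34$ and

$$a\le\alpha,\qquad\frac{\tau_j}2\le a_j\le\tau_j,\qquad\frac\alpha2\le\sum_ja_jt_j\le\alpha,\qquad\frac34\mu\le\mu_j\le\mu. \tag{15}$$

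The stopping rule of the averaging step gives $\lambda\|\xi_j\|^2\le t_j\nu$, that is, $\|\xi_j\|^2\le4\alpha R^2t_j$. By convexity of the squared norm and (15),

$$\|\bar z-v\|\le\frac{2\alpha R}{\sqrt a}. \tag{16}$$

Using (2), (16), $q\le2$ and $a\le\alpha$, we get
$$a\|\omega\|\le aM\left(\frac{2\alpha^2R}{\sqrt a}\right)^q\le4MR^q\alpha^{1+3q/2}.$$
This proves (i).

To prove (ii), put $\eta:=\nu\mu/R^2$, $\ E:=\nu\mu V$ and $E^+:=\nu\mu^+V^+$.

*The objective.* Let $l(u):=f(\tilde y)+\nabla f(\tilde y)^\top(u-\tilde y)$, so that $l\le f$. Then
$$f(\tilde y)=l(\tilde y)\le(1-\alpha)f(x)+\alpha\,l(\bar z).$$
Moreover, $x^+=(1-\frac a\alpha)x+\frac a\alpha\tilde y$ is a convex combination. Hence $f(x^+)\le(1-a)f(x)+a\,l(\bar z)$. As $l(x^*)\le f^*$, it follows that

$$f(x^+)-f^*\le(1-a)(f(x)-f^*)+a\nabla f(\tilde y)^\top(\bar z-x^*). \tag{17}$$

The function $z\mapsto\nabla\phi(z)^\top(z-x^*)$ is a convex quadratic. By Jensen's inequality and (8),
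$$a\nabla\phi(\bar z)^\top(\bar z-x^*)\le\sum_ja_j(w_j-\Lambda_j\xi_j)^\top(z_j-x^*).$$
Since $\nabla\phi$ is affine, (8) also gives

$$g=aP\omega-\sum_ja_j\Lambda_j\xi_j. \tag{18}$$

Combining the last two relations, and using $v-x^*\in\mathcal K(A)$, we obtain

$$\begin{aligned}a\nabla f(\tilde y)^\top(\bar z-x^*)\le{}&\sum_ja_j\big(w_j^\top z_j-\Lambda_j\|\xi_j\|^2\big)-\big(s^+-(1-a)s\big)^\top x^*\\&+a\,\omega^\top(\bar z-v)+g^\top(v-x^*).\end{aligned} \tag{19}$$

*The auxiliary point.* The projection $\Pi$ is nonexpansive and fixes $x^*$, and $\|v-x^*\|\le2R$. Therefore

$$\frac\eta2\|v^+-x^*\|^2\le(1-a)\frac\eta2\|v-x^*\|^2+2a\nu\mu-g^\top(v-x^*)+\frac{\|g\|^2}{2\eta}. \tag{20}$$

By (15), $\sum_ja_j\Lambda_j\le\alpha\mu\lambda=\eta/4$. So (18) and the Cauchy-Schwarz inequality yield

$$\frac{\|g\|^2}{2\eta}\le\frac{a^2\|\omega\|^2}\eta+\frac14\sum_ja_j\Lambda_j\|\xi_j\|^2. \tag{21}$$

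Adding (17), (19), (20) and (21), and using $\mu^+\le\mu$, we arrive at

$$E^+\le(1-a)E+2a\nu\mu+\sum_ja_j\Big(w_j^\top z_j-\frac34\Lambda_j\|\xi_j\|^2\Big)+a\|\omega\|\,\|\bar z-v\|+\frac{a^2\|\omega\|^2}\eta. \tag{22}$$

*The gap and the model error.* Let $S:=\sum_ja_jt_j^2$. By (15) and Cauchy-Schwarz,
$$S\ge\frac W2,\qquad S\ge\frac1a\Big(\sum_ja_jt_j\Big)^2\ge\frac{\alpha^2}{4a}.$$
By Lemma 1 and (15), the sum in (22) is at most $\nu\mu\,(3a-\frac3{160}S)$. By (12), (16) and $a\le\alpha$, the last two terms in (22) add up to at most
$$\nu\mu\left(0.002\,\alpha\sqrt{\alpha/a}+10^{-6}\alpha\right)\le0.002001\,\nu\mu\,\frac{\alpha^2}a\le0.0081\,\nu\mu S .$$
Since $\frac3{160}-0.0081>\frac1{100}$, dividing (22) by $\nu\mu$ gives

$$\rho V^+\le(1-a)V+5a-\frac W{200}. \tag{23}$$

Finally, $\rho=\prod_j(1-\tau_j/2)$ satisfies $\rho^2\ge1-a$ and
$$1-\rho=\sum_j\frac{\tau_j}2\prod_{i>j}\Big(1-\frac{\tau_i}2\Big)\ge\frac a2 .$$
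Substitute these bounds into (23) and divide by $\rho\in[\frac34,1]$. As $V\ge0$ and $10/\rho<14$, we get (14). $\square$

The next lemma turns (14) into operation counts. Here and below, the constants in $O(\cdot)$ are absolute.

**Lemma 4** *Suppose that the loop is entered with a centered triple, $\alpha=1/2$ and $V\le15$. Then $V\le15$ throughout.*

*Let $\zeta>0$ and the integer $\ell\ge1$ be such that $\nu\mu\le2^\ell\zeta$ initially, and put $K_\zeta:=(MR^{q+1}/\zeta)^{2/(3q+1)}$. The cycles that start with $\nu\mu>\zeta$ have the following properties:*

(i) *there are $O(\ell+K_\zeta)$ of them, and $O(1+\log(1+K_\zeta))$ are rejected;*

(ii) *together they solve $O(\sqrt\nu\,\ell+K_\zeta)$ systems;*

(iii) *their values of $\alpha$ add up to $O(\ell)$.*

**Proof:** The bound $V\le15$ is preserved by (14).

We first show that a cycle that would pass the test (12) is never interrupted. For such a cycle, (14) and $V^+\ge0$ give $W\le3000$. By concavity of the logarithm, its number of systems is
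$$\sum_j\log_2(2t_j)\le T\log_2\frac{2W}\alpha\le T\log_2\frac{6000}\alpha .$$

By Lemma 3(i), a rejection can therefore occur only if
$$\frac1\alpha<\Theta(\mu):=\left(\frac{4000\,MR^{q+1}}{\nu\mu}\right)^{2/(3q+1)}.$$
As $\mu$ never increases, every cycle has $1/\alpha\le2+2\Theta(\mu)$.

For $0\le i<\ell$, let *stage $i$* consist of the cycles that start with $2^i\zeta<\nu\mu\le2^{i+1}\zeta$. The exponent $2/(3q+1)$ lies in $[\frac27,2]$. So in stage $i$ we have $\Theta(\mu)\le4000^2\,2^{-2i/7}K_\zeta$, and

$$\frac1\alpha=O\big(1+2^{-2i/7}K_\zeta\big),\qquad\frac1h\le\frac1{h_0}+\frac1\alpha=O\big(\sqrt\nu+2^{-2i/7}K_\zeta\big). \tag{24}$$

*Accepted cycles.* By (14), each of them satisfies $W/200\le V-V^++14\ln(1/\rho)$. During one stage $\mu$ decreases by a factor of at most $2\cdot\frac43$. Summing over the accepted cycles of the stage,
$$\sum W\le200\left(15+14\ln\tfrac83\right)\le6000 .$$
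An accepted cycle has $\alpha\le W$ and solves at most $\sum_jt_j=W/h$ systems. By (24), stage $i$ has $O(1+2^{-2i/7}K_\zeta)$ accepted cycles, which solve $O(\sqrt\nu+2^{-2i/7}K_\zeta)$ systems. Their values of $\alpha$ add up to at most $6000$. Summing over $i$ gives the stated bounds for accepted cycles.

*Rejected cycles.* The $k$-th rejected cycle has $\alpha=2^{-k}$, with $2^k<4000^2K_\zeta$. This bounds the number of rejections, and their values of $\alpha$ add up to at most $1$. By the limit in step 2, the $k$-th rejected cycle solves at most $(2^{-k}/h_0+1)(k+13)$ systems. Since $k+13\le7\cdot2^k$, the total is $O(\sqrt\nu+K_\zeta)$. $\square$

### 5.2 The main theorem

**Theorem 1** *Assume that $\Omega$ is bounded, that $\Omega^0\neq\emptyset$, that $\chi$, $R$ and $\Delta$ are given as in Section 1, and that the convex function $f$ satisfies (2). Let $0<\varepsilon\le\Delta$, and define $L$ and $K$ by (4). Then:*

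(i) *the scheme stops at a point $x\in\Omega^0$ with $f(x)-f^*\le\varepsilon$;*

(ii) *it evaluates $\nabla f$ and $B$, and applies the projection $P$, $O(L+K)$ times;*

(iii) *it solves $O(\sqrt\nu\,L+K)$ linear systems with matrices of the form (9).*

**Proof:** Since $\chi$ is the analytic center, $P\nabla p(\chi)=0$. By (B1), the initial point satisfies $s^\top x^*=s^\top\chi=\nu\mu=\Delta$. The initial triple has $\sigma=0$, and $V\le1+1+\frac12$.

Apply Lemma 4 with $\zeta=\varepsilon/15$ and $\ell=L$. Every cycle starts with $\nu\mu>\zeta$, and $K_\zeta\le15^2K$. A cycle evaluates $\nabla f$ at most twice and $B$ once, and applies $P$ at most once. This proves termination, (ii) and (iii). At termination,
$$f(x)-f^*\le\nu\mu V\le15\nu\mu\le\varepsilon. \qquad\square$$

Because the scheme does not use $M$ or $q$, the theorem holds simultaneously for all pairs $(M,q)$ that satisfy (2). The three basic cases are as follows.

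| Objective | $B$ | $q$ | Linear systems |
|---|---|---|---|
| Lipschitz Hessian | $\nabla^2f$ | 2 | $O\big(\sqrt\nu L+(MR^3/\varepsilon)^{2/7}\big)$ |
| Lipschitz gradient | $0$ | 1 | $O\big(\sqrt\nu L+(MR^2/\varepsilon)^{1/2}\big)$ |
| Lipschitz function | $0$ | 0 | $O\big(\sqrt\nu L+(MR/\varepsilon)^{2}\big)$ |

In each case the number of evaluations matches the lower bound quoted in Section 2, up to a constant factor and the additive term $L$.

## 6 Applications

### 6.1 The theorem applied to first-order models

When $B=0$, the upper left block of (9) is a multiple of $H+t\lambda I$. One reduction of $H$ then serves for a whole L-M trajectory, and (6) lets it serve for many steps. Keeping an outdated barrier Hessian goes back to Karmarkar [11]. See [7] for its use in online first-order methods.

**Corollary 1** *In the setting of Theorem 1, let $\mathcal C=\mathbb R^n_+$ with the logarithmic barrier, and let $B=0$. The scheme can be run with $O(\sqrt n\,L+\log(1+K))$ matrix factorizations. Apart from its $O(L+K)$ gradient evaluations, it then takes*
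$$O\big(n^{3.5}L+n^3\log(1+K)+n^2K\big)$$
*arithmetic operations, square roots included.*

**Proof:** Set $H:=\nabla^2p(x)$ at the start and after each rejected cycle. Also reset $H$ in this way whenever the lengths $\|x^+-x\|_x$ of the averaging steps taken since the last setting add up to more than $1/3000$. Repeated use of (B3) shows that (6) always holds.

By Lemma 2, the lengths in one cycle add up to at most $1.001\,\alpha\sqrt n$. By Lemma 4(i) and (iii), $H$ is set $O(\sqrt nL+\log(1+K))$ times.

Let the columns of $Z$ form an orthonormal basis of $\mathcal K(A)$. Each time $H$ is set, reduce $Z^\top HZ$ to tridiagonal form by an orthogonal similarity, in $O(n^3)$ operations. Every system (9) and every projection then costs $O(n^2)$ operations, and Theorem 1 gives the total. $\square$

Thus, beyond a term comparable to the cost of one linear program, each accelerated gradient step on a polytope costs a few matrix-vector products.

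### 6.2 The theorem applied under quadratic growth

Suppose now that a number $\gamma>0$ is known such that

$$f(x)-f^*\ge\frac\gamma2\|x-x^*\|^2\quad\text{for all }x\in\Omega. \tag{25}$$

Add the following *restart* at the beginning of each cycle. If $60\nu\mu\le\gamma R^2$, move the center of $\mathcal B$ to $x$ and set
$$v:=x,\qquad R:=(30\nu\mu/\gamma)^{1/2},\qquad\alpha:=1/2 .$$
The triple $(x,s,\mu)$ is kept.

**Corollary 2** *Under the assumptions of Theorem 1 and (25), the scheme with restarts stops at $x\in\Omega^0$ with $f(x)-f^*\le\varepsilon$. With $R$ denoting the initial radius, the number of systems is*
$$O\big(\sqrt\nu\,L+(MR/\gamma)^{2/7}\big)\ \text{ if }q=2,\qquad O\big((\sqrt\nu+\sqrt{M/\gamma})\,L\big)\ \text{ if }q=1 .$$

**Proof:** We show by induction that $V\le14.5$ just before each restart. For the first restart this follows from (14), since initially $V\le2.5$.

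If the bound holds at a restart, then (25) gives $\|x-x^*\|^2\le30\nu\mu/\gamma$, so the new ball contains $x^*$. The restart raises $V$ by at most $\frac12$, so that $V\le15$. Before the next restart, $\mu$ is at least halved. Since (14) gives $V^+-14\le\rho(V-14)$, we then have $V\le14.5$ again. Hence $V\le15$ always, which gives the accuracy at termination.

There are at most $L$ restarts. Let $R_k$ be the radius after $k$ of them, so that $R_k^2\le2^{-k}R^2$. Every cycle that uses $R_k$ starts with $\nu\mu>\gamma R_k^2/60$.

Apply Lemma 4 to the cycles that use $R_k$. For $k=0$, take $\zeta=\max\{\varepsilon/15,\gamma R^2/60\}$ and $\ell=L$. For $k\ge1$, take $\zeta=\gamma R_k^2/60$ and $\ell=1$. The total number of systems is
$$O\Big(\sqrt\nu\,L+\sum_k\big(MR_k^{q-1}/\gamma\big)^{2/(3q+1)}\Big).$$
For $q=2$ the terms of the sum decrease geometrically. For $q=1$ there are at most $L+1$ equal terms. $\square$

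For $q=2$, the departure of $f$ from a quadratic costs only an additive term that does not depend on $\varepsilon$.

## 7 Concluding remarks

The primal-dual relation of [4] can drive a whole interior point method, in addition to providing its starting point. Under (2), with the analytic center and the bounds $R$ and $\Delta$ given, the costs of the constraints and of the nonlinearity of $f$ add.

The term $\sqrt\nu L$ is the classical one for a barrier with parameter $\nu$, and we make no claim that it is optimal. The constants in the scheme are far too conservative for computation, and we have not tested it numerically.

The main question left open concerns constraints $g_i(x)\le0$, where the $g_i$ are convex with Lipschitz Hessians and no self-concordant barrier is available. Our proof lets the dual points $w_j$ leave the dual cone. For nonlinear constraints this would put negative weights on their linearizations, so the argument does not carry over directly.
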